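# Binary Search and Path Enumeration Are Optimal Monotone Recurrences for Budgeted Maximum Capacity Path Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how far dynamic programming can improve the known algorithms for expanding a Maximum Capacity Path (MCP) under a budget. The model is the monotone recurrence: a fixed sequence of totally ordered labels, each an arbitrary non-decreasing function of two earlier ones. It includes (min, max, +) circuits, monotone real circuits, and binary search on the capacity. Let $G$ be any acyclic network with $m$ candidate arcs, whose inputs are real fixed prices and integer capacities up to $U\geqslant 3$. We prove that the smallest recurrence for the optimal capacity has size
$$\Theta\Big(m+\min_{H\subseteq G}\{\mu(H)\log U+\nu(G)-\nu(H)\}\Big),$$
where $\mu$ is the cycle rank and $\nu$ is the number of source-sink paths. So it is optimal to run binary search on one subnetwork and to enumerate the remaining paths. On the complete acyclic network with $n$ nodes the size is $\Theta(n^2\log U)$ for $3\leqslant U\leqslant 2^{2^{n/2}}$, which matches the weakly polynomial bound of Deaconu and Tayyebi. For unbounded capacities, or for linear costs with real capacities, the size is $\Theta(m+\nu(G))$. This can be exponential, although each threshold test has size $O(m)$. The bounds are unconditional, but do not apply to algorithms that branch on the data.

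**Key words:** Maximum Capacity Path (MCP); network expansion; dynamic programming; monotone real circuits; lower bounds

## 1 Introduction

The capacity of a path is the smallest capacity of its arcs, and an MCP is a source-sink path of largest capacity. It models the best bandwidth available between two routers. When links have to be paid for, one asks for the largest path capacity that a given budget can buy.

Deaconu and Tayyebi [1] studied this problem for non-decreasing cost functions. They find the cost of reaching a prescribed capacity by a label computation, and place that computation inside a binary search. The search takes $O(n^2\log(z_{\max}-z_{\min}))$ time, where $[z_{\min},z_{\max}]$ is the range of attainable capacities. For linear costs they give an $O(n^4)$ algorithm based on Megiddo's parametric search [2], improving on Ref. [3].

Each of the two ingredients of the problem has a direct recurrence. On an acyclic network with $m$ arcs, the MCP takes $O(m)$ operations max and min (see Ref. [4]), and the cheapest path takes $O(m)$ operations min and $+$. It is natural to ask whether better labels could combine the two and remove the outer search. Routing algebras [5], for example, allow labels from any ordered set, provided that the updates preserve the order. We answer this question for every acyclic network.

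Let us review the related lower bounds. Circuits over $(\min,+)$ or $(\max,+)$ are the usual model of pure dynamic programming [6, 7], and Hertrich and Stargalla [8] recently extended exponential bounds to circuits with positive scalar multiplications. Allowing min and max together can reduce the size exponentially [9], so these bounds do not carry over. Monotone real circuits go further and allow every non-decreasing function of two variables as a gate. Pudlák [10] and Haken and Cook [11] proved exponential bounds for such circuits computing Boolean functions. Those bounds reach an optimization problem when one of its threshold tests is hard. Here every threshold test has linear size, so a different argument is needed. We know of no earlier bound showing that such circuits must pay for the search over thresholds in a path problem.

This paper treats the special case of Ref. [1] in which all arcs are candidates for construction and there is no supervision cost. Lower bounds for this case also hold for the general problem. For fixed real prices and integer capacities up to $U$, Theorems 1 and 2 determine the size of the smallest monotone recurrence up to an absolute constant factor. In particular, on dense networks the factor $\log U$ multiplies the full $n^2$, even for doubly exponential $U$ (Corollary 1). No recurrence has polynomial size independent of $U$ (Corollary 2). For linear costs and real capacities, where parametric search is strongly polynomial, no monotone recurrence beats the enumeration of all paths by more than a constant factor (Theorem 3).

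Three tools are borrowed. Storing the digits already found in the leading part of a value is a known device for monotone real circuits (see Hrubeš and Pudlák [12]). Following a pair of inputs down a circuit goes back to Karchmer and Wigderson [13]. The division of arcs into heavy and light follows Sleator and Tarjan [14].

## 2 Monotone Recurrences for MCP Expansion

Let $G=(V,A)$ be an acyclic network with source $s$, sink $t$, and $m$ arcs. Parallel arcs are allowed, and every node and arc lies on an $st$-path. A *path* always means an $st$-path, regarded as a set of arcs. A *subnetwork* $H$ is a union of paths, possibly empty. We denote by $\nu(H)$ the number of paths contained in $H$. Its cycle rank is $\mu(H)=|A(H)|-|V(H)|+1$, with $\mu(\varnothing)=0$.

An *instance* $X=(x,p)$ gives each arc $w$ a maximum capacity $x(w)\in\{0,1,\ldots,U\}$ and a real price $p(w)\geqslant0$. The budget is normalized to 1. Put $x(P)=\min_{w\in P}x(w)$ and $p(P)=\sum_{w\in P}p(w)$. The optimal capacity is
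$$F_U(x,p)=\max\big(\{0\}\cup\{x(P): P\text{ is a path with }p(P)\leqslant1\}\big).\tag{1}$$
This is the problem MCPEBCP of Ref. [1] with $\hat c=x$, $b(w,z)=p(w)$, and $u=0$.

**Definition 1** A *label* is a function from the instances to a totally ordered set. A *monotone recurrence* of size $N$ is a sequence of $N$ labels. The first $2m$ are the *input labels* $x(w)$ and $-p(w)$. Every later label $g$ has two earlier labels $h$ and $k$ as *arguments* (possibly equal), and for all instances $X$ and $Y$,
$$h(X)\leqslant h(Y)\ \text{ and }\ k(X)\leqslant k(Y)\quad\Longrightarrow\quad g(X)\leqslant g(Y).\tag{2}$$
The recurrence computes its last label. We denote by $S(G,U)$ the smallest size of a recurrence that computes $F_U$.

The recurrence may depend on $G$ and $U$, and its steps need not be continuous or even computable. Every monotone real circuit with gates of fan-in two is a monotone recurrence.

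Write $X\preceq Y$ if every capacity in $X$ is at most that in $Y$, and every price in $X$ is at least that in $Y$. By induction, $X\preceq Y$ implies $g(X)\leqslant g(Y)$ for every label $g$.

Algorithm 1 is a form of the binary search of Ref. [1] with a schedule fixed in advance.

> **Algorithm 1** Binary search on a nonempty subnetwork $H$
>
> **Input:** $x$ and $p$
> $\ell=\lceil\log_2(U+1)\rceil$; $y_\ell=0$;
> **for** $j=\ell-1$ down to $0$ **do**
> &emsp; $z=y_{j+1}+2^j$;
> &emsp; for each arc $w$ of $H$, set $q(w)=p(w)$ if $x(w)\geqslant z$, and $q(w)=\infty$ otherwise;
> &emsp; $d(s)=0$; in topological order, set $d(v)=\min_{w=(v',v)}\{d(v')+q(w)\}$;
> &emsp; set $y_j=z$ if $d(t)\leqslant1$, and $y_j=y_{j+1}$ otherwise;
> **end for**
> **Output:** $y_0$

One round with a constant $z$ shows that each test "$F_U\geqslant z$" has a recurrence of size $O(m)$. The next lemma shows that the whole search is monotone as well.

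**Lemma 1** For $U\geqslant3$, the optimal capacity over the paths of a subnetwork $H$ has a recurrence of size $O(m+\mu(H)\log U)$.

**Proof** If $\mu(H)=0$, then $H$ has at most one path and the claim is clear. Otherwise, suppress the nodes that have one incoming and one outgoing arc, adding prices and taking minima of capacities. This needs $O(m)$ labels. If $n'$ nodes and $m'$ arcs remain, then $2m'\geqslant3(n'-2)+2$, so $m'\leqslant3\mu(H)+1$.

Now run Algorithm 1, which finds the binary digits of the optimum. In round $j$, store each intermediate quantity as the second component of a lexicographically ordered pair whose first component is $y_{j+1}$. The quantities are the indicator of $x(w)\geqslant z$, the value $-q(w)$, and the negatives of the sums and minima that give $d$.

Each new pair has an argument that is $y_{j+1}$ or has $y_{j+1}$ as its first component. Suppose that the premise of Formula (2) holds. If $y_{j+1}(X)<y_{j+1}(Y)$, the new pair is smaller at $X$. Otherwise $z$ is the same for both instances, and the second components are combined by a non-decreasing operation. So Formula (2) holds. It also holds for $y_j$, with argument $(y_{j+1},-d(t))$, because $y_{j+1}$ is a multiple of $2^{j+1}$. Each round uses $O(m')$ labels. ■

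A pair $(y,\xi)$ above can be replaced by the real number $4y+\max\{\xi,-2\}$, so real labels suffice.

**Lemma 2** The optimal capacity over the paths not contained in a subnetwork $H$ has a recurrence of size $O(m+\nu(G)-\nu(H))$.

**Proof** Take two copies of $V$. Put the arcs of $H$ in the first copy and all arcs of $G$ in the second. Let each arc outside $H$ also lead from the first copy to the second. The routes from the first $s$ to the second $t$ correspond bijectively to the $D=\nu(G)-\nu(H)$ paths in question. Delete everything that lies on no such route.

Extend each arc forward until it reaches the sink or a node with at least two outgoing arcs. The prices and capacities of all extended arcs need $O(m)$ labels, computed in reverse topological order. The concatenations of extended arcs that start at the source form a tree with $D$ leaves. Every inner node except possibly the root has at least two children, so the tree has at most $2D$ nodes. One sum and one minimum per node give $p(P)$ and $x(P)$ for all $D$ paths. Formula (1) then needs $O(D)$ more labels. ■

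Taking the maximum of the two results gives the upper bound.

**Theorem 1** For $U\geqslant3$ and every subnetwork $H$,
$$S(G,U)=O\big(m+\mu(H)\log U+\nu(G)-\nu(H)\big).$$

**Remark 1** Ref. [1] also allows a supervision cost, so that a path costs $\max_{w\in P}u(w)+\sum_{w\in P}b(w)$ at a prescribed capacity. Its label-setting procedure is Dijkstra's algorithm when $u=0$, but it can fail otherwise. Give the arcs $(s,v)$ and $(v,t)$ the costs $(u,b)=(3,0)$, and give $(s,v')$ and $(v',v)$ the costs $(0,1)$. The procedure reaches $v$ through $v'$ and returns 5, while the optimum is 3.

On acyclic networks, a correct $(\min,\max,+)$ recurrence of size $O(m^2)$ is
$$D(t,e)=u(e),\qquad D(v,e)=\min_{w=(v,v')}\big\{b(w)+\max\{D(v',e),D(v',w)\}\big\}.$$
Here $D(v,e)$ is the least cost from $v$ to $t$ when the supervision cost is at least $u(e)$. This quantity is a non-decreasing function of $u(e)$, which justifies the inner maximum. The optimum is $\min_{w=(s,v')}\{b(w)+D(v',w)\}$. None of our results relies on the procedure of Ref. [1].

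## 3 Lower Bound Under Budget Constraint

Fix $U\geqslant3$ and a recurrence of size $N$ for $F_U$. We examine its labels near price vectors for which every path costs exactly the budget. A label will turn out to be useful in one of two ways. It may work at essentially one scale of capacities, as in a round of binary search. Or it may ignore the capacities, and then it can only depend on arcs common to all the paths it serves.

A *potential* is a function $\pi:V\to\mathbf R$ with $\pi(s)=0$ and $\pi(t)=1$ that increases strictly along every arc. The potentials form a nonempty open subset $\Pi$ of $\mathbf R^{V\setminus\{s,t\}}$. For $w=(v,v')$, put $\pi(w)=\pi(v')-\pi(v)\in(0,1]$. These numbers sum to 1 on every path.

For a path $P$, an integer $0\leqslant z\leqslant U$, a potential $\pi$, and $0<\varepsilon<1$, Table 1 defines two instances.

**Table 1 Test instances.**

| Instance | Arcs $w\in P$ | Arcs $w\notin P$ |
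|---|---|---|
| $X_\varepsilon(P,z,\pi)$ | $x=z,\ \ p=(1-\varepsilon)\pi(w)$ | $x=0,\ \ p=2$ |
| $Y_\varepsilon(P,z,\pi)$ | $x=U,\ \ p=(1+\varepsilon)\pi(w)$ | $x=z,\ \ p=0$ |

In the first instance $P$ is affordable. In the second it is not, and every other path uses an arc outside $P$. Hence
$$F_U(X_\varepsilon(P,z,\pi))=z,\qquad F_U(Y_\varepsilon(P,z,\pi))\leqslant z.\tag{3}$$

For a label $g$ and integers $\alpha,\beta\in[0,U]$, define
$$R_g(P,\alpha,\beta)=\{(\pi,\rho)\in\Pi^2:\ g(X_\varepsilon(P,\beta,\pi))\leqslant g(Y_\varepsilon(P,\alpha,\rho))\text{ for some }\varepsilon\}.$$
As $\varepsilon$ decreases, $X_\varepsilon$ decreases and $Y_\varepsilon$ increases with respect to $\preceq$. So the defining inequality, once true, holds for all smaller $\varepsilon$. We omit $\varepsilon$ from inequalities that are asserted for all sufficiently small $\varepsilon$. The following properties hold.

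- **(R1)** $R_g(P,\alpha,\beta)$ is open. Indeed, if the inequality holds with $\varepsilon$, it holds with $\varepsilon/2$ at all nearby pairs.
- **(R2)** If $g$ has arguments $h$ and $k$, then $R_g\supseteq R_h\cap R_k$ at every $(P,\alpha,\beta)$, by Formula (2).
- **(R3)** $R_g(P,\alpha,\beta)$ can only grow when $\alpha$ increases or $\beta$ decreases.

**Lemma 3** There is an open ball $B\subseteq\Pi$ such that, for every $g$, $P$, $\alpha$, and $\beta$, the set $R=R_g(P,\alpha,\beta)$ satisfies exactly one of the following:

(a) $R\supseteq B\times B$;

(b) $R\cap(B\times B)=\varnothing$;

(c) $R$ contains no pair $(\pi,\pi)$ with $\pi\in B$, but meets $B'\times B'$ for every nonempty open $B'\subseteq B$.

**Proof** The three properties exclude each other, and each is preserved when $B$ is replaced by a nonempty open subset. Start with $B=\Pi$ and treat the finitely many sets $R$ in turn. If $R$ contains a pair $(\pi,\pi)$ with $\pi\in B$, use (R1) to shrink $B$ until (a) holds. Otherwise, if $R$ misses some $B'\times B'$, replace $B$ by $B'$. In the remaining case (c) holds. Finally, shrink $B$ to a ball. ■

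We fix $B$, and call $g$ *blind*, *sharp*, or *partial* at $(P,\alpha,\beta)$ in cases (a), (b), and (c), respectively. If $g$ is not blind there, then
$$g(Y(P,\alpha,\pi))<g(X(P,\beta,\pi))\quad\text{for all }\pi\in B.\tag{4}$$

By Formula (3), the last label is sharp whenever $\alpha<\beta$. By Table 1, the input labels $x(e)$ are always blind, and so are the labels $-p(e)$ with $e\notin P$. For $e\in P$, the set $R$ of the label $-p(e)$ is $\{(\pi,\rho):\pi(e)>\rho(e)\}$, whatever $\alpha$ and $\beta$ are. If $P$ has at least two arcs, then $\pi(e)$ is not constant on any nonempty open set, so this label is always partial.

Let $L=\lfloor\log_3U\rfloor$. A *triadic interval* is an interval
$$I=[\alpha,\beta]=[j3^i,(j+1)3^i],\qquad 1\leqslant i\leqslant L,\quad 0\leqslant j<3^{L-i}.$$
The lengths $|I|$ of all triadic intervals sum to $L3^L$. Let $\alpha'<\beta'$ be the points that trisect $I$, and put $M(I)=\{\alpha',\ldots,\beta'-1\}$, so that $|M(I)|=|I|/3$. We write $(P,I)$ for $(P,\alpha,\beta)$.

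**Definition 2** A label is *local* at $(P,I)$ if it is not blind at $(P,I)$, but is blind at $(P,\alpha,\alpha')$ or at $(P,\beta',\beta)$. It is *steady* at $(P,I)$ if there is no $z\in M(I)$ such that it is blind at $(P,z,z)$.

In particular, an input label that is partial at $(P,I)$ is steady there.

**Lemma 4** A label that is partial at $(P,I)$ is local or steady at $(P,I)$.

**Proof** Suppose that $g$ is partial, but neither local nor steady. Then Formula (4) holds for both outer thirds of $I$, and $g$ is blind at $(P,z,z)$ for some $z\in M(I)$. For all $\pi,\rho\in B$,
$$\begin{aligned}g(Y(P,\alpha,\rho))&<g(X(P,\alpha',\rho))\leqslant g(X(P,z,\rho))\\&\leqslant g(Y(P,z,\pi))\leqslant g(Y(P,\beta',\pi))<g(X(P,\beta,\pi)).\end{aligned}$$
So $g$ is sharp at $(P,I)$, a contradiction. ■

The next lemma limits the use that can be made of a local label.

**Lemma 5** Fix $P$ and $g$. Let $\mathcal I$ be any family of triadic intervals $I$ such that $g$ is local at $(P,I)$. Then
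$$\sum_{I\in\mathcal I}|I|\leqslant9\,\Big|\bigcup_{I\in\mathcal I}M(I)\Big|.$$

**Proof** For each $I\in\mathcal I$, choose an outer third $I^\circ$ on which $g$ is blind. Two such thirds are nested or have disjoint interiors. Suppose that $I^\circ\subseteq J^\circ$ with $I\neq J$. A third determines its interval, so the inclusion is strict, and hence $I\subseteq J^\circ$. By (R3), $g$ is then blind at $(P,I)$, a contradiction.

So the chosen thirds have disjoint interiors. They lie in the maximal members of $\mathcal I$, which also have disjoint interiors. Therefore
$$\sum_{I\in\mathcal I}|I|=3\sum_{I\in\mathcal I}|I^\circ|\leqslant3\sum_{I\text{ maximal}}|I|=9\sum_{I\text{ maximal}}|M(I)|,$$
and the sets $M(I)$ in the last sum are disjoint. ■

We turn to steady labels. For $w\in P$, put
$$C(P,w)=\{(\pi,\rho)\in B\times B:\ \pi(e)>\rho(e)\text{ for all }e\in P\setminus\{w\}\}.$$
This set is open. It is nonempty, because moving the potentials of the inner nodes of $P$ can shift a little price from all other arcs of $P$ to $w$.

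**Definition 3** A label $g$ *needs* $w$ at $(P,I)$ if $R_g(P,I)\cap C(P,w)$ is not dense in $C(P,w)$. The *core* $K_g(z)$ is the intersection of all paths $Q$ such that $g$ is not blind at $(Q,z,z)$. It is empty if there is no such path.

A sharp label needs every arc of $P$, and a blind label needs none. Two dense open sets have a dense intersection. So, by (R1) and (R2), if a non-input label needs $w$, then one of its arguments needs $w$. The core does not depend on $P$, which will allow us to compare different paths.

**Lemma 6** Let $g$ be partial and steady at $(P,I)$, and let $z\in M(I)$. Then $K_g(z)\subseteq P$, and $K_g(z)$ contains every arc that $g$ needs at $(P,I)$.

**Proof** The inclusion holds because $g$ is not blind at $(P,z,z)$. Let $w\in P\setminus K_g(z)$. There is a path $Q$ with $w\notin Q$ such that $g$ is not blind at $(Q,z,z)$. We show that $g$ does not need $w$.

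Take $(\pi,\rho)\in C(P,w)$, and put $\sigma=(\pi+\rho)/2\in B$. We claim that
$$X(P,z,\pi)\preceq Y(Q,z,\sigma),\qquad X(Q,z,\sigma)\preceq Y(P,z,\rho).\tag{5}$$
In each relation, the capacities on the left are at most $z$ and those on the right are at least $z$. An arc outside $P\cap Q$ has price 2 on the left or price 0 on the right, and all prices lie in $[0,2]$. An arc $e\in P\cap Q$ differs from $w$, so $\pi(e)>\sigma(e)>\rho(e)$. This proves the claim for small $\varepsilon$.

Alternating Formulas (4) and (5), we obtain
$$\begin{aligned}g(Y(P,z,\pi))&<g(X(P,z,\pi))\leqslant g(Y(Q,z,\sigma))\\&<g(X(Q,z,\sigma))\leqslant g(Y(P,z,\rho))<g(X(P,z,\rho)).\end{aligned}$$
Since $\alpha\leqslant z\leqslant\beta$, it follows that
$$g(Y(P,\alpha,\pi))<g(X(P,\beta,\rho))\quad\text{for all }(\pi,\rho)\in C(P,w).\tag{6}$$

Now let $B_1\times B_2\subseteq C(P,w)$ be a product of nonempty open sets. As $g$ is partial, $R_g(P,I)$ contains a pair $(\pi_0,\pi)\in B_1\times B_1$ and a pair $(\rho,\rho_0)\in B_2\times B_2$. Formula (6) applies to $(\pi,\rho)$ and gives
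$$g(X(P,\beta,\pi_0))\leqslant g(Y(P,\alpha,\pi))<g(X(P,\beta,\rho))\leqslant g(Y(P,\alpha,\rho_0)).$$
Thus $(\pi_0,\rho_0)\in R_g(P,I)\cap(B_1\times B_2)$. Such products form a base of the open subsets of $C(P,w)$, so $g$ does not need $w$. ■

We say that $P$ is *listed* at $I$ if some non-input label has arguments $h$ and $k$ with $P=K_h(\alpha')\cup K_k(\alpha')$. At most $N-2m$ paths are listed at any one interval.

Let $\Gamma$ be the set of ordered pairs $(g,h)$, $(g,k)$, $(h,k)$, and $(k,h)$, where $g$ ranges over the non-input labels and $h,k$ are its arguments. Then $|\Gamma|\leqslant4N$.

**Lemma 7** Let $P$ have at least two arcs, and suppose that $P$ is not listed at $I$. For every $w\in P$ there is a pair $(f,h)\in\Gamma$ such that $f$ is local at $(P,I)$, and
$$w\in K_h(z)\subseteq P\quad\text{for all }z\in M(I).$$

**Proof** All notions below refer to $(P,I)$. Let $g$ be the first sharp label. It exists because the last label is sharp, and it is not an input label. Its arguments $h$ and $k$ are not sharp. If one of them were blind, then (R2) would force the other to be sharp. So both are partial.

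Every arc of $P$ is needed by $g$, and hence by $h$ or $k$. If both were steady, Lemma 6 would give $P=K_h(\alpha')\cup K_k(\alpha')$, and $P$ would be listed. So at least one of them is not steady. We may assume that $h$ needs $w$. There are two cases.

**Case 1:** $h$ is steady. Then $k$ is not steady, so it is local by Lemma 4. By Lemma 6, the pair $(k,h)$ has the required properties.

**Case 2:** $h$ is not steady. Then $h$ is local and is not an input label. One of its arguments $h'$ needs $w$, so $h'$ is not blind. It precedes $g$, so it is not sharp. Hence it is partial. If $h'$ is steady, take the pair $(h,h')$ and apply Lemma 6. Otherwise repeat this case with $h'$ in place of $h$. The process ends because each step moves to an earlier label. ■

One core may contain many arcs. The last lemma shows that, with suitable random paths, it still accounts for at most two arcs on average.

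Let $H$ be a nonempty subnetwork. At every node $v\neq t$ of $H$, choose an outgoing arc whose head has the largest number of routes to $t$ in $H$. Call that arc *heavy* and the other outgoing arcs *light*. There are exactly $\mu(H)$ light arcs. For a light arc $w$, let $P_w$ be a uniformly random path of $H$ through $w$.

**Lemma 8** Every set $K$ of arcs satisfies $\sum_{w\in K,\ w\text{ light}}\Pr[K\subseteq P_w]\leqslant2$.

**Proof** We may assume that $K$ lies on a path of $H$. Let $w_1,\ldots,w_r$ be its light arcs, in path order. After $w_j$, the path $P_{w_j}$ can be generated arc by arc, each arc being chosen with probability proportional to the number of routes from its head to $t$. A given light arc is chosen at its tail with probability at most $1/2$. Hence $\Pr[K\subseteq P_{w_j}]\leqslant2^{-(r-j)}$, and these bounds sum to less than 2. ■

**Theorem 2** For every acyclic network $G$ and every $U\geqslant3$,
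$$S(G,U)\geqslant\frac1{292}\min_H\big\{\mu(H)\lfloor\log_3U\rfloor+\nu(G)-\nu(H)\big\},$$
where $H$ ranges over the subnetworks of $G$. Consequently, with absolute constants,
$$S(G,U)=\Theta\Big(m+\min_H\{\mu(H)\log U+\nu(G)-\nu(H)\}\Big).$$

**Proof** Call a path *exceptional* if it has only one arc, or if the intervals at which it is listed have total length at least $L3^L/2$. There are at most $m+2(N-2m)\leqslant2N$ exceptional paths.

Let $P$ be a non-exceptional path, and let $w\in P$. The intervals at which $P$ is not listed have total length more than $L3^L/2$. Assign each of them to a pair $(f,h)$ given by Lemma 7. Applying Lemma 5 to the intervals assigned to each pair gives
$$\sum_{(f,h)\in\Gamma}\ \sum_{z=0}^{3^L-1}\mathbf 1\big[w\in K_h(z)\subseteq P\big]\ \geqslant\ \frac{L3^L}{18}.\tag{7}$$

We construct $H$ from $G$ by deleting arcs one at a time. An arc is deleted if at least half of the remaining paths through it are exceptional, or if no remaining path uses it. At least half of the paths destroyed by each deletion are exceptional, so
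$$\nu(G)-\nu(H)\leqslant4N.\tag{8}$$
When the process stops, the remaining arcs form a subnetwork $H$. More than half of the paths of $H$ through any one of its arcs are non-exceptional.

If $H$ is nonempty, substitute $P_w$ for $P$ on the left of Formula (7), take expectations, and sum over the light arcs $w$. Each light arc contributes at least $L3^L/36$. By Lemma 8, each of the at most $4N3^L$ terms indexed by $(f,h)$ and $z$ contributes at most 2. Hence
$$\mu(H)\,\frac{L3^L}{36}\leqslant8N3^L,$$
that is, $\mu(H)L\leqslant288N$. This also holds when $H$ is empty. Adding Formula (8) proves the first statement. The second follows from Theorem 1 and $N\geqslant2m$. ■

The *complete acyclic network* has nodes $s=1,2,\ldots,n=t$ and all arcs $(i,j)$ with $i<j$. It has $2^{n-2}$ paths.

**Corollary 1** On the complete acyclic network, $S(G,U)=\Theta(n^2\log U)$ for $3\leqslant U\leqslant2^{2^{n/2}}$.

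**Proof** For the upper bound take $H=G$. For the lower bound, note that an arc $(i,j)$ with $j-i\leqslant n/4$ lies on at least $2^{3n/4-3}$ paths. If $H$ omits such an arc, then $\nu(G)-\nu(H)\geqslant2^{3n/4-3}=\Omega(n^2\log U)$. If $H$ contains all of them, then $\mu(H)=\Omega(n^2)$. ■

**Corollary 2** If $U\geqslant3^{\nu(G)}$, then $S(G,U)\geqslant(\nu(G)-1)/292$ and $S(G,U)=\Theta(m+\nu(G))$. The same bounds hold for unbounded integer or real capacities.

**Proof** If $\mu(H)\geqslant1$, then $\mu(H)L\geqslant\nu(G)$. If $\mu(H)=0$, then $\nu(H)\leqslant1$. Now apply Theorem 2. A recurrence for unbounded capacities restricts to one for every $U$. The upper bound is Lemma 2 with $H=\varnothing$, whose proof works for real capacities. ■

### 3.1 Linear-cost case

Suppose now that building the arc $w$ with a real capacity $z\leqslant x(w)$ costs $p(w)z$, where $x(w)>0$ is real. This is the linear model of Ref. [1] for new arcs. With the convention $1/0=\infty$, the optimal capacity is
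$$F_{\rm lin}(x,p)=\max_P\ \min\{x(P),\,1/p(P)\}.$$
Unlike $F_U$, this function has no jumps as the prices vary. We show that it is just as hard.

**Theorem 3** For every acyclic network $G$, the smallest monotone recurrence computing $F_{\rm lin}$ on real inputs has size $\Theta(m+\nu(G))$.

**Proof** The upper bound follows from the construction in Lemma 2. For the lower bound, take a recurrence of size $N$ for $F_{\rm lin}$, and put $U=3^{\nu(G)}$.

For an instance $X=(x,p)$ of Formula (1) and an integer $j>U$, let $X^j$ have the same prices and the capacities $1-(U-x(w))/j$. A path with $p(P)\leqslant1$ has value $1-(U-x(P))/j$ in $X^j$. A path with $p(P)>1$ has value below $1-U/j$ once $j$ is large. So, for each $X$ and all sufficiently large $j$,
$$\max\{F_{\rm lin}(X^j),\,1-U/j\}=1-\frac{U-F_U(X)}{j}.\tag{9}$$

Fix a non-principal ultrafilter on the integers $j>U$. For each label $g$, write $X\leqslant_gY$ if the set $\{j:g(X^j)\leqslant g(Y^j)\}$ belongs to the ultrafilter. This is a total preorder. Let $g^*(X)$ be the class of $X$ in the associated total order.

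The labels $g^*$ satisfy Formula (2), since the ultrafilter is closed under intersections and supersets. The starred input labels order the instances exactly as $x(w)$ and $-p(w)$ do, so they can be replaced by them. For the last label $g$, Formula (9) shows that $g^*(X)\leqslant g^*(Y)$ implies $F_U(X)\leqslant F_U(Y)$. Hence $F_U$ can be appended as one more label.

Corollary 2 now gives $N+1\geqslant(\nu(G)-1)/292$. Also $N\geqslant2m$. ■

**Corollary 3** For every acyclic network $G$, the smallest $(\min,\max,+)$ circuit computing
$$\Lambda(u,b)=\min_P\ \max\Big\{\max_{w\in P}u(w),\ \sum_{w\in P}b(w)\Big\}$$
on non-negative real inputs has size $\Theta(m+\nu(G))$, inputs included.

**Proof** We have $F_{\rm lin}(x,p)=1/\Lambda(1/x,p)$, where $1/x$ is taken arc by arc. Negating all the values in a circuit for $\Lambda$ and appending one label therefore gives a monotone recurrence for $F_{\rm lin}$. The upper bound again follows from the construction in Lemma 2. ■

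Compare this with Remark 1. On the complete acyclic network, minimizing the *sum* of the max-type and sum-type costs takes $O(n^4)$ gates, while minimizing their *maximum* takes $\Theta(2^n)$ gates.

### 3.2 Example

Consider $d+1$ routers in a line, with two candidate links between each consecutive pair. Then $m=2d$ and $\nu(G)=2^d$. A nonempty subnetwork that keeps both links in exactly $i$ places has $\mu=i$ and $\nu=2^i$. The function $iL+2^d-2^i$ is concave in $i$, so its minimum is attained at $i=0$ or $i=d$. Theorem 2 gives
$$S(G,U)=\Theta(\min\{d\log U,\ 2^d\}).$$
Thus each threshold test has size $O(d)$, and each further binary digit of the answer costs $\Theta(d)$ labels on average, until listing all routes becomes cheaper.

Now let $d$ be even, add $q=2^{d/2}$ internally disjoint two-link routes between the end routers, and take $U=3^q$. Binary search on the whole network and enumeration of all paths both use $\Theta(2^d)$ labels. Searching on the line and enumerating the added routes uses only $O(d\,2^{d/2})$. This is optimal, because a subnetwork either contains the whole line, so that $\mu\geqslant d$, or omits at least $2^{d-1}$ paths. Hence the minimum in Theorem 2 can require both methods at once.

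## 4 Conclusion

This paper determines, up to a constant factor, the size of the best monotone recurrence for budgeted MCP expansion with fixed prices on every acyclic network. No choice of ordered labels improves on a combination of binary search and path enumeration. In this model, the $O(n^2\log U)$ bound of Ref. [1] is optimal on complete acyclic networks over a doubly exponential range of $U$. With linear costs and real capacities, the strongly polynomial bound of Ref. [1] cannot be reached at all.

Two restrictions matter. First, these are not lower bounds on the running time of general algorithms. For fixed prices, one can sort the capacities and search among their ranks, which takes $O(m\log m)$ operations on an acyclic network. Corollary 2 shows that this use of ranks has no efficient monotone substitute. Second, the proof uses prices of unrestricted precision. Some such assumption is necessary, since for integer prices and an integer budget $W\geqslant1$, a table indexed by node and spent budget gives a recurrence of size $O(mW^2)$ for every $U$.

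It remains open how many bits of price precision Theorem 2 requires. It is also open what the exact size is when supervision costs are present, and on networks with cycles.
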